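\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1:}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{COMPRESSIVE SENSING RECOVERY USING GENERATIVE MODELS WITH LOCALLY STRUCTURED LATENT VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative prior allows recovery from very few measurements when a short, fixed block of its latent variables controls most of the output. We show that no such block has to exist. Suppose that the Jacobian of a smooth generator is typically close to rank $D$, with dominant directions that may change from point to point. Then the number of Gaussian measurements needed is at most $D$ times a smoothness factor and logarithms, whatever the latent dimension. For every polynomial generator we also prove a lower bound in terms of the same singular values, valid for all measurement matrices. The main tool is a new information inequality, in which the Fisher matrix is averaged over a random two-dimensional sphere instead of the whole latent space. It is an equality for linear generators, and it fails if the sphere is replaced by a circle.
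\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Compressive sensing (CS) asks for a signal $x^*\in\R^N$ given $y=\Phi x^*+w$, where $\Phi\in\R^{M\times N}$ has far fewer rows than columns and $w$ is noise. How small $M$ can be depends on what is known about the signal. The classical assumption is sparsity \cite{crt,donoho}. A learned alternative is that $x^*$ lies near the output of a generator $G:\R^L\to\R^N$. For Lipschitz $G$, about $L$ Gaussian measurements suffice, up to a logarithm \cite{bora}.

The latent dimension $L$ is often a poor measure of complexity. Xu, Zeng and Romberg \cite{xzr} proposed to use generators, such as InfoGAN \cite{infogan}, whose input splits into a codeword $c\in\R^D$ and a remainder $v$ that moves the output by at most $\beta$. They proved that $D$ can then replace $L$, at the price of an error proportional to $\beta$. This raises the question of which structure in a latent space is really needed. Their split is global: the same $D$ coordinates must dominate everywhere. What one can observe in a trained network is local: the singular values of the Jacobian decay at the points examined \cite{asim}, while the singular vectors are free to move. For linear generators the two notions agree, and the singular values are known to govern recovery \cite{asim,lihand}.

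In this paper we prove that local structure suffices for smooth generators, with no dependence on $L$ or $N$. Assume that the Jacobian has norm at most $T$ and is within $\beta$ of rank $D$, both in mean square. If it is also within $\beta$ of a polynomial of degree less than $n$, then
\[
M=O\big(Dn\log^2(2T/\beta)\big)
\]
Gaussian measurements recover a typical signal with error $O(\beta)$. If instead the dominant directions turn at a mean square rate $\kappa^2$, then $M=O(D\log(2T/\beta)+\kappa^2)$ suffices, and $G$ needs only one derivative. The exponents of $n$ and $\kappa$ are optimal. For polynomial generators, a converse shows that the same singular values limit every matrix and every decoder.

These results come from restricting $G$ to a random two-dimensional sphere in the latent space. The sphere is small enough that a smooth Jacobian of low rank uses few latent directions on it. It is also just large enough that averaging over all spheres through a point gains one derivative. To our knowledge, the resulting inequality is new, and it gives the first CS guarantee for nonlinear generators that uses only local rank and smoothness, is free of the latent dimension, and is polylogarithmic in the accuracy.

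\section{Related Work}\label{sec:related}
Recovery with a generator is usually posed as
\begin{equation}\label{eq:ls}
\min_z\ \|y-\Phi G(z)\|
\end{equation}
and analyzed by covering the latent space \cite{bora} or the codeword space \cite{xzr}. The resulting counts cannot be improved for general Lipschitz generators \cite{kamath,liuscarlett}. Jalal et al.\ \cite{jalal} showed that for a random signal it is enough to cover most of its distribution. Their result leaves open how to bound that covering number for a given network.

For a linear generator with singular values $\sigma_1\geq\sigma_2\geq\cdots$, Asim et al.\ \cite{asim} placed the mean square error between $\sum_{j>M}\sigma_j^2$ and $M\sum_{j>M-2}\sigma_j^2$. The upper bound improves to $(1+\frac{D}{M-D-1})\sum_{j>D}\sigma_j^2$ for any $D\leq M-2$ \cite{hmt,lihand}. The recent theory of priors with tunable latent dimension also treats linear generators \cite{gunn,lihand}.

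Bounding the image of a map whose derivative is nearly of low rank is a quantitative form of Sard's theorem. Yomdin's estimates \cite{yomdin} depend on the dimension of the domain, and Kaufman's rank one map of a cube onto a square \cite{kaufman} shows that smoothness matters. Two recent papers give related statements without dimension. Kosov and Zhukova \cite{kosov} study the regularity of polynomial images through the Gram determinant of the Jacobian. The preprint \cite{synthetic} shows that Brenier rearrangement does not increase the Gaussian mean of the nuclear norm of the Jacobian. Upper bounds on singular values alone, however, cannot give a logarithmic measurement count (Section \ref{sec:branch}).

In information theory, Efroimovich's inequality \cite{efroimovich,aras} says that an observation $Y$ of a standard Gaussian vector $z$, with Fisher matrix $F(z)$, satisfies
\begin{equation}\label{eq:efro}
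I(z;Y)\leq\tfrac12\log\det\big(I+\E F(z)\big).
\end{equation}
The matrix $\E F$ also underlies certified dimension reduction \cite{zahm}. Averaging destroys low rank, so these tools detect only fixed subspaces. Expectations of $\log\det F(z)$ do appear in asymptotic expansions at fixed dimension \cite{clarke}.

Our proof borrows several ideas. It starts from Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality \cite{cordero}. Variable matrix weights appear in the van Trees inequality of \cite{gill} and are paired with the Brenier map in \cite{serre}; see also \cite{eskenazis}. The smoothing effect of Radon transforms is classical \cite{strichartz}, and Kane \cite{kane} obtained dimension-free bounds by restricting polynomials to random circles. The recovery iteration and its analysis are standard \cite{blumensath,shah}.

\section{ALGORITHMS}\label{sec:alg}
Throughout, $z\sim\mathcal N(0,I_L)$, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor. The letter $C$ denotes absolute constants. We write $H^1$ for the space of functions with $\E\|f(z)\|^2+\E\|\nabla f(z)\|^2<\infty$, and assume $G\in H^1$. This includes all Lipschitz and all polynomial generators. Let $J(z)=\nabla G(z)\in\R^{N\times L}$ have singular values $\sigma_1(z)\geq\sigma_2(z)\geq\cdots$, and put
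\[
\tau_D(z)^2=\sum_{j>D}\sigma_j(z)^2 .
\]

Fix $T$ with $\E\|J\|^2\leq T^2$, an integer $D\geq1$ and a tolerance $0<\beta\leq T$. Let $\lambda=\log(2T/\beta)$. We consider two kinds of local structure, each with a measurement budget $\Gamma$.
\begin{itemize}
\item[(A)] \emph{Smooth generator with decaying spectrum.} We have $\E\tau_D^2\leq\beta^2$, and $\E\|J-p\|^2\leq\beta^2$ for some matrix polynomial $p$ of degree less than $n$, where $n\geq1$. The budget is $\Gamma=Dn\lambda\min\{n,\lambda\}$.
\item[(B)] \emph{Moving codeword.} There is a field of symmetric matrices $0\preceq P(z)\preceq I_L$ in $H^1$ with
\[
\E\tr P\leq D,\qquad \E\|J(I-P)\|^2\leq\beta^2,\qquad \E\|\nabla P\|^2\leq\kappa^2 .
\]
The budget is $\Gamma=D\lambda+\kappa^2$.
\end{itemize}
Condition (A) requires no spectral gap and says nothing about singular vectors. In (B), one may think of $P(z)$ as the projection onto the directions that act as a codeword near $z$. They need not come from any coordinate system. A fixed codeword has $\kappa=0$.

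A budget can also be computed for any generator directly. Let $Z\in\R^{L\times3}$ have independent standard Gaussian entries. For each $u$ in the unit sphere $\Sph\subset\R^3$, the vector $Zu$ is a standard Gaussian latent variable. With $du$ the uniform probability measure, define
\begin{equation}\label{eq:Lambda}
S(Z)=\int_{\Sph}J(Zu)^TJ(Zu)\,du,\qquad
\Lambda(t)=\tfrac12\,\E\log\det\big(I+tS(Z)\big).
\end{equation}
This quantity can be estimated by sampling and automatic differentiation.

Algorithm \ref{alg} gives $G$ a categorical codeword by drawing samples from it. It then alternates a linear step with a projection onto those samples. It never has to find the dominant directions.

\begin{algorithm}[ht]
\caption{CS recovery with a sampled codeword}\label{alg}
\begin{algorithmic}
\STATE Set $Q=\lceil e^{M/512}\rceil$ and draw $z_1,\dots,z_Q\sim\mathcal N(0,I_L)$ independently.
\STATE Let $\operatorname{Proj}(a)$ be a point of $\{G(z_1),\dots,G(z_Q)\}$ nearest to $a$.
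\STATE \textbf{Given $\Phi$ and $y$:} set $x^{(0)}=G(z_1)$.
\FOR{$i=0,\dots,K-1$}
\STATE $x^{(i+1)}=\operatorname{Proj}\big(x^{(i)}+\Phi^T(y-\Phi x^{(i)})\big)$
\ENDFOR
\STATE Return $\hat x=x^{(K)}$.
\end{algorithmic}
\end{algorithm}

The number of projections will be logarithmic in the accuracy. An exact projection by exhaustive search takes time exponential in $M$, and we make no claim of polynomial running time.

\section{Test cases and results}\label{sec:tests}
We work out three families analytically. They show what Theorem \ref{thm:main} below gives and why its hypotheses are needed.

\subsection{Linear and quadratic generators}
If $G$ is linear, then $S=J^TJ$, and $\Lambda(t)$ is exactly the mutual information between $z$ and $\sqrt t\,G(z)$ plus standard Gaussian noise.

Next split $z$ into $D$ blocks $z^{(i)}\in\R^d$ and let $G(z)=(\|z^{(i)}\|^2/\sqrt d)_{i\leq D}$. Then $\E J^TJ=(4/d)I_L$, so no fixed subspace is preferred. The right side of \eqref{eq:efro}, with $F=tJ^TJ$, tends to $2Dt$ as $d\to\infty$. In contrast, $S$ has diagonal blocks $\frac{4}{3d}Z^{(i)}Z^{(i)T}$ of rank at most three, and Jensen's inequality gives $\Lambda(t)\leq\frac{3D}2\log(1+4t/3)$.

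\subsection{Polynomial generators with a power law spectrum}
Let $G$ be any polynomial map of degree at most $n$ with $\E\sigma_j^2\leq j^{-2\alpha}$, where $\alpha>\frac12$. Since $\sum_j\log(1+sj^{-2\alpha})\leq C_\alpha s^{1/(2\alpha)}$, the bounds \eqref{eq:rec} and \eqref{eq:poly} apply with
\[
\epsilon=C_{\alpha,\delta}\,(M/n^2)^{1/2-\alpha}
\]
and probability $1-\delta$, once $M\geq C/\delta$. Suppose also that, with probability at least $\frac12$, $\sigma_j\geq c\,j^{-\alpha}$ for all $j\leq2n^2M$. Then \eqref{eq:lowprob} shows that every matrix and decoder has error at least a constant times $n^{-1}(n^2M)^{1/2-\alpha}$ with probability at least $1/(8n^2)$. For fixed $n$ and $\delta<1/(8n^2)$, the optimal error is therefore of order $M^{1/2-\alpha}$ for each such generator, as in the linear case.

\subsection{A branching generator}\label{sec:branch}
Let $d$ be large, $k=\log d$ and $\theta=10\sqrt{2k}$. For $z\in\R^d$ put $\pi_i=e^{\theta z_i}/\sum_je^{\theta z_j}$. Fix $0<\beta\leq\frac1{12}$ and a smooth $\eta:[0,1]\to[0,1]$ that equals $0$ on $[0,0.7]$ and $1$ on $[0.8,1]$. With latent variable $(z,v)\in\R^{2d}$, define
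\[
G(z,v)=G_0(z)+\beta v/\sqrt d,\qquad G_0(z)=\big(\eta(\pi_i)\big)_{i\leq d}.
\]

We first check its structure. Since $\partial_j\pi_i=\theta\pi_i(1_{i=j}-\pi_j)$, induction shows that the absolute entries of $\nabla^s\pi_i$ sum to at most $C_s\theta^s$. Near any point, at most one coordinate of $G_0$ is nonzero. Hence $\nabla G_0$ has rank at most one and $\|\nabla^sG_0\|\leq C_s\theta^s$. So $\tau_1\leq\beta$, $T=O(\sqrt k)$ and $\lambda=O(\log k)$. For $s\geq2$ and $n\geq2s$, the Hermite components of $\nabla G_0$ of degree at least $n$ have total mean square at most $(n/2)^{1-s}\E\|\nabla^sG_0\|^2$. Thus (A) holds with $D=1$ and $n=O_{s,\beta}(k^{s/(s-1)})$.

For (B), let $\pi^{(i)}$ be the probability vector $\pi$ conditioned on avoiding $i$. Let $\nu_i$ be the unit vector along $e_i-\pi^{(i)}$, which is the direction of $\nabla\pi_i$. Take a smooth $\tilde\eta:[0,1]\to[0,1]$ equal to $0$ on $[0,0.6]$ and $1$ on $[0.7,1]$, and set $P=\sum_i\tilde\eta(\pi_i)\nu_i\nu_i^T$, acting as zero on $v$. Then $\nabla G_0(I-P)=0$. Since $\|e_i-\pi^{(i)}\|\geq1$, we also have $\|\nabla P\|\leq C\theta$. Thus (B) holds with $D=1$ and $\kappa^2=O(k)$.

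We now bound $M$ from below. Gaussian integration by parts gives
\[
\theta\,\E(1-\|\pi\|^2)=\E\langle z,\pi\rangle\leq\E\max_iz_i\leq\sqrt{2k}.
\]
As $\|\pi\|^2\leq\max_i\pi_i$, Markov's inequality shows that $G_0(z)=e_{i^*}$ with probability at least $\frac12$, where $i^*=\arg\max_iz_i$ is uniform. Also $\|\beta v/\sqrt d\|\leq\frac14$ with probability at least $\frac78$. A decoder whose error is at most $\frac14$ with probability $\frac78$ therefore identifies $i^*$ with probability at least $\frac14$.

Let $\Phi$ be any fixed matrix, which we may take to have orthonormal rows. By symmetry $\E\|\Phi G_0\|^2\leq M/d$, while $v$ contributes Gaussian noise of variance $\beta^2/d$ to each measurement. Fano's inequality and the capacity of the Gaussian channel give
\begin{equation}\label{eq:fano}
\frac k4-\log2\leq\frac M2\log(1+\beta^{-2}).
\end{equation}
So for every fixed small $\beta$, order $k$ measurements are necessary. This is at least of order $\kappa^2$, of order $n^{1-1/s}$ for every $s$, and of order $T^2$. Hence the exponents of $\kappa$ and $n$ in our budgets cannot be lowered, and the spectrum alone does not give a budget polylogarithmic in $T/\beta$.

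\section{Theoretical recovery guarantee}\label{sec:theory}
Let $\xi\sim\mathcal N(0,I_N)$ be independent of $z$, and write $\Inf(t)=I\big(z;\sqrt t\,G(z)+\xi\big)$ for the mutual information in nats. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G:\R^L\to\R^N$ belong to $H^1$.
\begin{enumerate}
\item For every $t>0$,
\begin{equation}\label{eq:main}
\Inf(t)\leq\Lambda(t)=\frac12\,\E\log\det\Big(I+t\int_{\Sph}J(Zu)^TJ(Zu)\,du\Big).
\end{equation}
\item Let $x^*$ be any random signal, jointly distributed with $z$. Let $\Phi$ have i.i.d.\ $\mathcal N(0,1/M)$ entries, and let $(x^*,z)$, $\Phi$ and the samples in Algorithm \ref{alg} be independent. Let $y=\Phi x^*+w$ with $w$ arbitrary. For every $\epsilon>0$, with probability at least $1-C\big(1+\Lambda(M/\epsilon^2)\big)/M$,
\begin{equation}\label{eq:rec}
\|x^*-\hat x\|\leq6\epsilon+6\|x^*-G(z)\|+5\|w\|+2^{-K}\|x^*-x^{(0)}\| .
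\end{equation}
If (A) or (B) holds, $0<\delta<1$ and $M\geq C\Gamma/\delta$, then \eqref{eq:rec} holds with $\epsilon=C\beta/\sqrt\delta$ and probability at least $1-\delta$.
\item Let $G$ be a polynomial of degree at most $n$, where $n\geq1$, and let $q=n(2n-1)$. Then
\begin{equation}\label{eq:poly}
\Lambda(t)\leq\frac q2\,\E\sum_j\log\Big(1+\frac{t\,\sigma_j(z)^2}q\Big).
\end{equation}
Conversely, for every $\Phi\in\R^{M\times N}$ and every measurable $\psi:\R^M\to\R^N$,
\begin{equation}\label{eq:lowmse}
\E\|G(z)-\psi(\Phi G(z))\|^2\geq\frac1{n^2}\,\E\sum_{j>n^2M}\sigma_j(z)^2 .
\end{equation}
Moreover, if $\tau>0$ and $\Prob\big(\tau_{n^2M}(z)\geq\tau\big)\geq\frac12$, then
\begin{equation}\label{eq:lowprob}
\Prob\Big(\|G(z)-\psi(\Phi G(z))\|\geq\frac{\tau}{4n}\Big)\geq\frac1{8n^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The first part strengthens \eqref{eq:efro} for this observation model, since Jensen's inequality gives $\Lambda(t)\leq\frac12\log\det(I+t\,\E J^TJ)$. Only a two-dimensional average remains inside the determinant. The constant $\frac12$ is attained by linear generators. At the end of the proof we show that an average over a circle would not suffice with any constant.

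The second part has the same form as the guarantee of \cite{xzr}: a modeling error, a noise term, and a term $\beta$ for the details that are lost. The hypothesis is now local and is required only on average. In exchange, the conclusion concerns a random latent variable, and the dependence on $\delta$ is polynomial. If the error of approximating $J$ by polynomials of degree less than $n$ decays like $Te^{-n^a}$ for some $a>0$, the budget in (A) is $D$ times a power of $\log(2T/\beta)$. The proof also gives a Sard theorem without dimension: under (A) or (B), a fraction $1-\delta$ of the law of $G(z)$ is covered by $e^{C\Gamma/\delta}$ balls of radius $C\beta/\sqrt\delta$.

The third part applies to each polynomial generator individually. At $n=1$, \eqref{eq:poly} is an equality and \eqref{eq:lowmse} is the lower bound of \cite{asim}. The linear theory thus extends to every degree, with losses polynomial in the degree and logarithmic in the accuracy.

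\subsection{Proof of the main theorem}
We start from the following form of the optimal transport theorem.

\begin{lemma}[Brenier \cite{brenier}, McCann \cite{mccann}]\label{lem:brenier}
Let $f$ and $g$ be positive probability densities on $\R^L$ with finite second moments. There is a convex $\varphi:\R^L\to\R$ whose gradient pushes $f$ to $g$, and $f=g(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere. Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian, whose singular part is positive semidefinite.
\end{lemma}

\step{An information bound with a variable weight}
Let $A(z)$ be a field of symmetric positive definite $L\times L$ matrices. Assume for now that $G$ and $A$ are smooth and bounded, with bounded first derivatives, and that $A\succeq aI$ for some $a>0$. Let $\gamma$ be the standard Gaussian density and $Y=\sqrt t\,G(z)+\xi$. Fix a value of $Y$. Write $\rho\gamma$ for the posterior density of $z$ and $\E_\rho$ for expectation under it. The function $\rho$ is bounded above and away from zero, and
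\[
s=\nabla\log\rho=\sqrt t\,J^T\big(Y-\sqrt t\,G\big)
\]
is bounded. Apply Lemma \ref{lem:brenier} to $\rho\gamma$ and $\gamma$. Using $\log x\leq x-1$ on the eigenvalues of $A^{1/2}\nabla^2\varphi A^{1/2}$, we get almost everywhere
\begin{equation}\label{eq:MA}
\begin{split}
\log\rho&=\tfrac12\|z\|^2-\tfrac12\|\nabla\varphi\|^2+\log\det\nabla^2\varphi\\
&\leq\tfrac12\|z\|^2-\tfrac12\|\nabla\varphi\|^2+\tr(A\nabla^2\varphi)-L-\log\det A .
\end{split}
\end{equation}
Let $b=Az-\dv A$, with the divergence taken row by row. Then $-\dv(A\rho\gamma)=(b-As)\rho\gamma$. Since $A$ and the singular part of the Hessian are positive semidefinite, integration by parts gives
\[
\E_\rho\tr(A\nabla^2\varphi)\leq\E_\rho\langle\nabla\varphi,\,b-As\rangle\leq\tfrac12\E_\rho\|\nabla\varphi\|^2+\tfrac12\E_\rho\|b-As\|^2 .
\]
To justify the first step, insert smooth cutoffs that increase to one and whose gradients tend uniformly to zero. Then use monotone convergence on the left and $\nabla\varphi\in L^2(\rho\gamma)$ on the right.

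We now integrate \eqref{eq:MA} and average over $Y$. The left side becomes $\Inf(t)$, and $z$ regains its Gaussian law. Moreover $s=\sqrt t\,J^T\xi$ with $\xi$ independent of $z$, so the cross term between $b$ and $As$ vanishes. Thus
\[
\Inf(t)\leq\E\Big[-\log\det A+\tfrac12\|b\|^2+\tfrac t2\|JA\|^2\Big]-\frac L2 .
\]
For each row $A_i$, two Gaussian integrations by parts give $\E b_i^2=\E\|A_i\|^2+\E\tr\big((\nabla A_i)^2\big)$. Hence $\E\|b\|^2\leq\E\|A\|^2+\E\|\nabla A\|^2$.

It remains to remove the regularity assumptions. For a bounded positive definite $A\in H^1$, apply the bound to the Ornstein--Uhlenbeck regularizations of $A+aI$, which converge to it in $H^1$. Then let $a\to0$, using $\det(A+aI)\geq\det A$. A general $G\in H^1$ is a limit in $H^1$ of smooth maps with compact support. The right side converges because $A$ is bounded, and mutual information is lower semicontinuous under weak convergence of joint laws. We have proved:

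\begin{lemma}\label{lem:weight}
For $G\in H^1$ and every bounded, symmetric, positive definite field $A\in H^1$,
\[
\Inf(t)\leq\E\Big[-\log\det A+\tfrac12\big(\|A\|^2+\|\nabla A\|^2+t\|JA\|^2\big)\Big]-\frac L2 .
\]
\end{lemma}

\step{Averaging over a random sphere gains one derivative}
For a square integrable function $f$ of $z$, with values in a Euclidean space, let $f_m$ be its Hermite component of degree $m$. We use the standard identities $(\nabla f)_m=\nabla f_{m+1}$ and $\E\|\nabla f_m\|^2=m\,\E\|f_m\|^2$, together with Mehler's formula
\begin{equation}\label{eq:mehler}
\E\langle f(Zu),f(Zu')\rangle=\sum_{m\geq0}\langle u,u'\rangle^m\,\E\|f_m\|^2,\qquad u,u'\in\Sph .
\end{equation}
The polynomials of degree less than $\ell$ on $\Sph$ form a space of dimension $\ell^2$. The orthogonal projection onto it has kernel
\[
\mathcal K_\ell(u,u')=\sum_{j<\ell}(2j+1)\mathcal L_j(\langle u,u'\rangle),\qquad|\mathcal K_\ell(u,u')|\leq\mathcal K_\ell(u,u)=\ell^2,
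\]
where $\mathcal L_j$ is the Legendre polynomial with $\mathcal L_j(1)=1$. Write $\Pi_\ell f$ for the projection of $u\mapsto f(Zu)$. By \eqref{eq:mehler},
\begin{equation}\label{eq:proj}
\E\int\|\Pi_\ell f\|^2du=\sum_m\E\|f_m\|^2\iint\mathcal K_\ell(u,u')\langle u,u'\rangle^m\,du\,du' .
\end{equation}
On $\Sph$, the inner product $\langle u,u'\rangle$ is uniform on $[-1,1]$. The double integral is therefore at most $\ell^2/(m+1)$, and
\begin{equation}\label{eq:gain}
\E\int\|\Pi_\ell f\|^2du\leq\ell^2\sum_m\frac{\E\|f_m\|^2}{m+1}.
\end{equation}

We also need the dual form of the case $\ell=1$. Call $F(Z)$ \emph{invariant} if $F(ZO)=F(Z)$ for all orthogonal $3\times3$ matrices $O$. Let $z$ be the first column of $Z$ and $h(z)=\E[F\mid z]$. By invariance, $(F(Z),Zu)$ has the same law for every $u$. So \eqref{eq:gain} gives
\[
\E\langle h,f\rangle=\E\Big\langle F,\int f(Zu)\,du\Big\rangle\leq\big(\E\|F\|^2\big)^{1/2}\Big(\sum_m\frac{\E\|f_m\|^2}{m+1}\Big)^{1/2}.
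\]
Taking $f=\sum_{m\leq m_0}(m+1)h_m$ and letting $m_0\to\infty$ yields $\sum_m(m+1)\E\|h_m\|^2\leq\E\|F\|^2$. Together with \eqref{eq:gain} for $f=\nabla g$, this proves:

\begin{lemma}\label{lem:sphere}
For every $g\in H^1$, we have $\E\int\|\Pi_\ell\nabla g\|^2du\leq\ell^2\,\E\|g\|^2$. If $F$ is invariant and square integrable, then $h=\E[F\mid z]$ belongs to $H^1$ and
\[
\E\|h\|^2+\E\|\nabla h\|^2\leq\E\|F\|^2 .
\]
\end{lemma}

\step{The sphere inequality}
Let $F=(I+tS(Z))^{-1/2}$, which is invariant and satisfies $0\prec F\preceq I$. We use $A=\E[F\mid z]$ in Lemma \ref{lem:weight}. Convexity of $-\log\det$ gives
\[
\E[-\log\det A]\leq\E[-\log\det F]=\Lambda(t).
\]
Convexity of the squared norm, followed by invariance, gives
\[
\E\|JA\|^2\leq\E\|J(z)F\|^2=\E\int\|J(Zu)F\|^2du=\E\tr(FSF).
\]
With Lemma \ref{lem:sphere}, it follows that
\[
\E\big[\|A\|^2+\|\nabla A\|^2+t\|JA\|^2\big]\leq\E\tr\big(F(I+tS)F\big)=L .
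\]
The two terms $L/2$ in Lemma \ref{lem:weight} cancel, and \eqref{eq:main} is proved.

\step{From the sphere to pointwise singular values}
Fix $\ell\geq1$ and let $q=\ell(2\ell-1)$. Combine $\ell$ Gauss--Legendre heights with $2\ell-1$ equally spaced longitudes. This gives nodes $u_1,\dots,u_q\in\Sph$ and positive weights $\omega_i$ of sum one that integrate all polynomials of degree at most $2\ell-2$ exactly. Recall also that $B\mapsto\log\det(I+B)$ is increasing, concave, subadditive and at most $\tr B$ on positive semidefinite matrices.

If $G$ is a polynomial of degree at most $n$, take $\ell=n$. Then $S=\sum_i\omega_iJ(Zu_i)^TJ(Zu_i)$, and each $Zu_i$ is standard Gaussian. Therefore
\[
2\Lambda(t)\leq\sum_i\E\log\det(I+t\omega_iJ^TJ)\leq q\,\E\log\det\Big(I+\frac tqJ^TJ\Big),
\]
which is \eqref{eq:poly}.

Now assume (A). Write $J(Zu)=U(u)+V(u)$ with $U=\Pi_\ell J$. By rotation invariance, $e_\ell^2=\E\|V(u)\|^2$ does not depend on $u$. Orthogonality and the cubature rule give
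\[
S=\sum_i\omega_i(U^TU)(u_i)+\int V^TV\,du
\preceq2\sum_i\omega_i(J^TJ)(Zu_i)+2\sum_i\omega_i(V^TV)(u_i)+\int V^TV\,du .
\]
The last two terms together have expected trace $3e_\ell^2$. Arguing as above,
\begin{equation}\label{eq:cub}
2\Lambda(t)\leq q\,\E\sum_j\log\Big(1+\frac{2t}q\sigma_j^2\Big)+3te_\ell^2 .
\end{equation}

To bound $e_\ell$, expand $x^m=\sum_{j\leq m}a_{mj}\mathcal L_j(x)$. The Legendre recurrence shows that $a_{mj}\geq0$, and $\sum_ja_{mj}=1$. By \eqref{eq:proj},
\[
e_\ell^2=\sum_m p_{m\ell}\,\E\|J_m\|^2,\qquad p_{m\ell}=\sum_{j\geq\ell}a_{mj}.
\]
For $r\geq0$, restricting Laplace's integral to $0\leq\phi\leq\pi/3$ gives
\[
\mathcal L_j(\cosh r)=\frac1\pi\int_0^\pi(\cosh r+\sinh r\cos\phi)^j\,d\phi\geq\tfrac13\big(\tfrac34e^r+\tfrac14e^{-r}\big)^j\geq\tfrac13e^{jr/2}.
\]
For $m<n$ we get $p_{m\ell}\leq3e^{-\ell r/2}\cosh^mr\leq3e^{-\ell r/2+nr^2/2}$. The choice $r=\ell/(2n)$ yields $p_{m\ell}\leq3e^{-\ell^2/(8n)}$. Also $p_{m\ell}=0$ when $m<\ell$. Finally, (A) implies $\sum_{m\geq n}\E\|J_m\|^2\leq\beta^2$. Hence
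\[
e_\ell^2\leq2\beta^2\qquad\text{for }\ \ell=\min\{n,\lceil4\sqrt{n\lambda}\,\rceil\}.
\]

It remains to bound the sum in \eqref{eq:cub}. Put $t'=2t/q$. For $j\leq D$ we use $\log(1+t'\sigma_j^2)\leq\log(1+D\sigma_j^2/\beta^2)+t'\beta^2/D$, and for $j>D$ we use $\log(1+t'\sigma_j^2)\leq t'\sigma_j^2$. By Jensen's inequality, the expected sum is at most $D\log(1+T^2/\beta^2)+2t'\beta^2$. Since $q\leq2\ell^2$, we obtain $\Lambda(t)\leq2\ell^2D\lambda+5t\beta^2$.

Under (B), we apply Lemma \ref{lem:weight} directly, with $a=\beta/T$ and $A=aI+(1-a)(I-P)$. Concavity of the logarithm gives $-\log\det A\leq\tr P\cdot\log(1/a)$. Also $\|A\|^2\leq L$, $\|\nabla A\|\leq\|\nabla P\|$ and $\E\|JA\|^2\leq(aT+\beta)^2=4\beta^2$. Thus $\Inf(t)\leq D\lambda+\kappa^2/2+2t\beta^2$. We summarize both cases.

\begin{lemma}\label{lem:budget}
Under (A) or (B), $\Inf(t)\leq C\Gamma+5t\beta^2$ for all $t>0$.
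\end{lemma}

\step{From information to a sampled codeword}
Let $\mu$ be the law of $x=G(z)$, let $t=M/\epsilon^2$, and define
\[
W(x)=-\log\int e^{-t\|x-x'\|^2/4}\,d\mu(x')\geq0 .
\]
Draw $x'$ from the posterior law of $x$ given $Y=\sqrt t\,x+\xi$, conditionally independently of $x$. Then $x'$ has law $\mu$ and $I(x;x')\leq\Inf(t)$. Also $\E\|x-x'\|^2=2\operatorname{mmse}(t)$, where $\operatorname{mmse}(t)=\E\|x-\E[x\mid Y]\|^2$. This function is nonincreasing, and $\Inf(t)=\frac12\int_0^t\operatorname{mmse}$ by \cite{gsv}. Hence $\E\|x-x'\|^2\leq4\Inf(t)/t$. The Gibbs variational inequality, applied to the law of $x'$ given $x$, now gives
\[
\E W(x)\leq I(x;x')+\tfrac t4\E\|x-x'\|^2\leq2\Inf(t).
\]

Let $k=M/1024$. We may assume $M\geq4$, as the probability bounds are otherwise empty. By Markov's inequality, $W(x)\leq k$ except with probability $2\Inf(t)/k$. When $W(x)\leq k$, the ball of radius $\epsilon$ about $x$ has $\mu$-measure at least $e^{-k}-e^{-M/4}\geq e^{-k}/2$. The $Q\geq e^{2k}$ samples all miss this ball with probability at most $\exp(-e^k/2)\leq2/k$. This proves:

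\begin{lemma}\label{lem:code}
With probability at least $1-C\big(1+\Inf(M/\epsilon^2)\big)/M$, one of the samples $G(z_1),\dots,G(z_Q)$ is within $\epsilon$ of $G(z)$.
\end{lemma}

\step{Recovery by repeated projection}
Condition on $x^*$ and the samples, and let $\bar x=\operatorname{Proj}(x^*)$. Normalize the nonzero vectors among $x^*-\bar x$ and $G(z_c)-\bar x$, $c\leq Q$. This gives at most $Q$ unit vectors. For a fixed vector $v$, the $\chi^2$ tail bound gives $|\|\Phi v\|^2-\|v\|^2|\leq\frac14\|v\|^2$ except with probability $2e^{-M/128}$. Apply it to all sums and differences of our unit vectors. By polarization, except with probability $4Q^2e^{-M/128}\leq16e^{-M/256}\leq C/M$, any two of them satisfy
\[
|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\leq\tfrac14 .
\]

Let $\Delta_i=x^{(i)}-\bar x$, and let $a$ be the point projected at step $i$. Then
\[
a-\bar x=(I-\Phi^T\Phi)\Delta_i+\Phi^T\Phi(x^*-\bar x)+\Phi^Tw .
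\]
The inequality $\|a-x^{(i+1)}\|\leq\|a-\bar x\|$ says that $\|\Delta_{i+1}\|^2\leq2\langle\Delta_{i+1},a-\bar x\rangle$. On the event above, it follows that
\[
\|\Delta_{i+1}\|\leq\tfrac12\|\Delta_i\|+\tfrac52\|x^*-\bar x\|+\sqrt5\,\|w\| .
\]
Summing the recursion and using $\|\Delta_0\|\leq\|x^*-x^{(0)}\|+\|x^*-\bar x\|$, we get
\[
\|x^*-\hat x\|\leq6\|x^*-\bar x\|+5\|w\|+2^{-K}\|x^*-x^{(0)}\| .
\]
On the event of Lemma \ref{lem:code}, $\|x^*-\bar x\|\leq\|x^*-G(z)\|+\epsilon$. So \eqref{eq:rec} fails with probability at most $C(1+\Inf(M/\epsilon^2))/M$. Inequality \eqref{eq:main} gives the first claim of part 2. Under (A) or (B), Lemma \ref{lem:budget} bounds the failure probability by $C(\Gamma/M+\beta^2/\epsilon^2)$, since $\Gamma\geq(\log2)^2$. This gives the second claim.

\step{The converse for polynomial generators}
Let $G$ have degree at most $n$ and fix $\Phi$. It suffices to treat smooth $\psi$ with compact support. Such maps are dense, both in $L^2$ and in probability, for the law of $\Phi G(z)$. The first mode of convergence preserves \eqref{eq:lowmse}. The second preserves \eqref{eq:lowprob}, because its event is defined by a closed condition.

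The entries of $J(Zu)$ are polynomials of degree less than $n$ in $u$. So the rows of $\Phi J(Zu)$, as $u$ ranges over $\Sph$, span a subspace of $\R^L$ of dimension at most $n^2M$. Let $R=R(Z)$ be the orthogonal projection onto its complement. Put $X(u)=J(Zu)R$ and $g=G-\psi(\Phi G)$. By the chain rule,
\begin{equation}\label{eq:blind}
\nabla g(Zu)\,R=X(u).
\end{equation}
Since $J(Zu)-X(u)$ has rank at most $n^2M$, the Eckart--Young theorem gives $\|X(u)\|\geq\tau_{n^2M}(Zu)$. Since $X$ has degree less than $n$, \eqref{eq:blind} gives $X=(\Pi_n\nabla g)R$. Lemma \ref{lem:sphere} now yields
\[
\E\tau_{n^2M}^2\leq\E\int\|X\|^2du\leq\E\int\|\Pi_n\nabla g\|^2du\leq n^2\,\E\|g\|^2,
\]
which is \eqref{eq:lowmse}.

For \eqref{eq:lowprob}, let $\epsilon=\tau/(4n)$. Let $\chi$ be the gradient of a smooth convex radial function on $\R^N$, chosen so that $\chi(x)=x$ for $\|x\|\leq\epsilon$, $\|\chi\|\leq2\epsilon$ and $0\preceq\nabla\chi\preceq I$. Put $h=\chi\circ g$ and $r^2=\int\|X\|^2du$. Let $p_0(Z)$ be the fraction of $u\in\Sph$ with $\|g(Zu)\|\geq\epsilon$. Let $p_1(Z)$ be the fraction with $\tau_{n^2M}(Zu)\geq\tau$, so that $r^2\geq\tau^2p_1$.

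By \eqref{eq:blind}, $\nabla h\,R=\nabla\chi(g)X$ on the sphere. The reproducing kernel gives $\|X(u)\|^2\leq n^2r^2$. Therefore
\[
r^2(1-n^2p_0)\leq\int\langle\nabla h\,R,X\rangle\,du=\int\langle(\Pi_n\nabla h)R,X\rangle\,du\leq r\Big(\int\|\Pi_n\nabla h\|^2du\Big)^{1/2}.
\]
Lemma \ref{lem:sphere} then gives
\[
\E\big[r^2(1-n^2p_0)_+^2\big]\leq n^2\,\E\|h\|^2\leq4n^2\epsilon^2=\tau^2/4 .
\]
The left side is at least $\tau^2(\E p_1-2n^2\E p_0)$, and $\E p_1\geq\frac12$. Hence $\E p_0\geq1/(8n^2)$, which is \eqref{eq:lowprob}. This completes the proof of Theorem \ref{thm:main}.

\step{A circle is not enough}
Suppose that \eqref{eq:main} held, up to a constant factor, with a circle in place of $\Sph$. On a circle the cubature rule needs only $q=2\ell-1$ nodes. The weight $p_{m\ell}$ becomes the probability that a sum of $m$ random signs has absolute value at least $\ell$, which is at most $2e^{-\ell^2/(2n)}$ for $m<n$. The proof above would then give part 2 under (A) with the budget $D\sqrt n\,\lambda^{3/2}$. For the generator of Section \ref{sec:branch}, with $s=3$ and $\beta$ small, this is $O(k^{3/4}\log^{3/2}k)$. That contradicts \eqref{eq:fano} for large $k$.

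\section{CONCLUSION}
A generator does not need a designated codeword to allow recovery from few measurements. It is enough that its Jacobian be nearly of low rank, and that either the generator or its dominant directions vary smoothly. The relevant complexity can be bounded on a random two-dimensional sphere in the latent space. For polynomial generators, the local singular values bound the recovery error from both sides. We leave open the best logarithmic factors, the best dependence on the failure probability, and the question of which locally structured generators admit a fast projector.

\end{document}
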